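# A Short Proof of the Decomposition Theorem for Group Equivariant Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the decomposition theorem of Kawano et al. (2021), which factors a continuous, permutation-invariant and group-equivariant map through a kernel encoder. Earlier proofs spend most of their effort preventing data points from escaping to infinity and gluing together data sets of different sizes. We add the constant $1$ to the kernel, which makes infinity an ordinary input location. The theorem then follows from Newton's identities and one compactness argument, under fewer hypotheses and with a stronger continuity conclusion. The published statement omits a necessary assumption on the existence of an invariant kernel. We make it explicit and show that, for groups of homeomorphisms of $\mathbb R^d$, our proof covers every case in which the statement is true.

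## 1 Introduction

Symmetry determines much of the architecture of a neural process. Such a model sends a finite data set to a function. It should ignore the order of the data, and its output should move with the data under a group $G$. The decomposition theorem of Kawano et al. (2021), which extends a theorem of Gordon et al. (2020) for translations, says that every continuous map of this kind has the form $\rho\circ E$. The encoder $E$ is an explicit sum of kernel functions, and the decoder $\rho$ is continuous and equivariant.

The difficulty is the continuity of $\rho$, because the space of data sets is not compact. This paper addresses two questions: (1) can that difficulty be removed by a better choice of kernel? (2) for which groups does a suitable kernel exist?

For the first question, we use the freedom that the theorem leaves in choosing the kernel. If $k$ vanishes at infinity, the encoder built from $1+k$ extends to the one-point compactification of the input space and still determines the data there. A single algebraic lemma then shows both that $\rho$ is well defined and that it is continuous. Appendix A contains the entire proof.

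For the second question, we observe that the published statement fails for dilations of $\mathbb R^d$, which preserve no continuous interpolating kernel. We prove that on $\mathbb R^d$ the absence of such a kernel is the only obstruction. This complement is not used in Appendix A.

## 2 Related Work

### 2.1 Representations of Equivariant Maps on Sets

Kawano et al. (2021) verify equivariance and import the remaining steps from Lemmas 1–4 of Gordon et al. (2020). Those lemmas work on the quotient by permutations, with inputs in $\mathbb R^d$ and outputs in a compact set. They establish the following.

1. For each data set size, the encoder is continuous and injective.
2. For each size, its image is closed and its inverse is continuous. This rests on a kernel estimate showing that data sets with convergent encodings stay bounded.
3. The images for different sizes are disjoint.
4. The decoders for different sizes glue to a continuous map.

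Bruinsma (2024, Appendix B) takes the same route. Holderrieth et al. (2021) adapt the argument of Gordon et al. to feature fields under Euclidean groups, with continuity under additional constraints. Young (2026) proves injectivity of the convolutional encoder at distinct locations by Fourier analysis.

Our proof keeps the algebra of the first step. It needs no quotient space, boundedness estimate, closed-image argument or gluing.

### 2.2 Origins of the Ingredients

Encoding multisets by power sums is due, in this literature, to Zaheer et al. (2017). Gordon et al. (2020) combine it with interpolating kernels, and our Lemma 2 is a form of their injectivity argument. They also remark that continuity of the inverse would be automatic on a compact domain.

Adding a constant to a kernel to record total mass is familiar from kernel mean embeddings (Simon-Gabriel and Schölkopf, 2018). Our rescaling of the outputs is the usual proof that a homogeneous map with no nontrivial zero is proper. To our knowledge, the new step is to use the constant to encode a point at infinity, so that the injectivity argument also yields continuity.

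## 3 Decomposition Theorem

Let a group $G$ act by homeomorphisms on a locally compact Hausdorff space $\mathcal X$, such as $\mathbb R^d$. Let $\mathcal Y\subseteq\mathbb R$ be any set, and give the space $C_b(\mathcal X,\mathcal Y)$ of bounded continuous functions the supremum metric. The data sets of size at most $M$ form the topological disjoint union
$$\mathcal Z_{\le M}=\bigsqcup_{m=1}^M(\mathcal X\times\mathcal Y)^m .$$
Permutations act on $Z=(x_i,y_i)_{i=1}^m$ by reordering the pairs. The *multiplicity* $\operatorname{mult}(Z)$ is the largest number of pairs that share an input. The multiplicity of a collection is the maximum over its members.

**Definition 1 (Equivariance).** The group acts on data sets by $g\cdot Z=(gx_i,y_i)_{i=1}^m$ and on functions by $(g\cdot f)(x)=f(g^{-1}x)$. A map is *$G$-equivariant* if it commutes with these actions.

**Definition 2 (Kernels).** A *kernel* is a symmetric positive semidefinite function $\psi:\mathcal X^2\to\mathbb R$. We write $\psi_x=\psi(\cdot,x)$, and $\mathcal H_\psi$ for its reproducing kernel Hilbert space. The kernel is *$G$-invariant* if $\psi(gx,gx')=\psi(x,x')$ for all $g,x,x'$. It is *interpolating* if the functions $\psi_x$, $x\in\mathcal X$, are linearly independent, or equivalently if its Gram matrices at distinct points are positive definite.

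The encoder associated with $\psi$ is
$$E(Z)=\sum_{i=1}^m\phi_{K+1}(y_i)\,\psi_{x_i}\in\mathcal H_\psi^{K+1},\qquad \phi_{K+1}(y)=[1,y,\dots,y^K]^\top. \tag{1}$$
Its components are $E_r(Z)=\sum_i y_i^r\,\psi_{x_i}$ for $0\le r\le K$, with $0^0=1$.

**Assumption (A).** There is a continuous $G$-invariant interpolating kernel $k$ such that every $k_x$ vanishes at infinity.

The decay condition is vacuous when $\mathcal X$ is compact. Kawano et al. assume (A) inside their proof, together with $k\ge0$ and $k(x,x)=\sigma^2>0$, but leave these conditions out of their statement. Section 4.2 shows that (A) is necessary on $\mathbb R^d$.

**Theorem 1 (Decomposition Theorem).** *Assume (A). Let $\mathcal Z'\subseteq\mathcal Z_{\le M}$ be permutation-invariant and $G$-invariant, with multiplicity $K$. For a map $\Phi:\mathcal Z'\to C_b(\mathcal X,\mathcal Y)$, the following are equivalent.*

- *(I) $\Phi$ is continuous, permutation-invariant and $G$-equivariant.*
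- *(II) There are a continuous $G$-invariant interpolating kernel $\psi$, a $G$-invariant set of functions $\mathcal H$ with $E(\mathcal Z')\subseteq\mathcal H\subseteq\mathcal H_\psi^{K+1}$, and a continuous $G$-equivariant map $\rho:\mathcal H\to C_b(\mathcal X,\mathcal Y)$ such that*
$$\Phi(Z)=\rho\Big(\sum_{i=1}^m\phi_{K+1}(y_i)\,\psi_{x_i}\Big)\qquad\text{for all }Z\in\mathcal Z'.$$

*Moreover, under (I) one can take $\psi=1+k$ and $\mathcal H=E(\mathcal Z')$, and then $\rho$ is continuous even for the topology of pointwise convergence on $\mathcal H$.*

As in the original proof, continuity in (II) refers to the Hilbert norm, and the function space that we construct is the image of the encoder. We do not require $\mathcal Z'$ to be closed or $\mathcal Y$ to be compact.

## 4 Choice of the Kernel

### 4.1 A Point at Infinity

Consider the data set $Z=((a,b),(x,y))$, and let $x\to\infty$. With the kernel $k$, the encoding converges pointwise to $\phi_{K+1}(b)\,k_a$. The second pair has disappeared, and the limit encodes a smaller data set. Earlier proofs therefore need a norm estimate to keep the inputs bounded.

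With the kernel $\psi=1+k$, the pointwise limit is
$$\phi_{K+1}(b)\,\psi_a+\phi_{K+1}(y)\cdot 1 .$$
If we put $\psi_\infty=1$, this is the encoding of $((a,b),(\infty,y))$. The function $\psi_\infty$ is linearly independent of the other $\psi_x$, so the limit cannot be mistaken for the encoding of a data set with inputs in $\mathcal X$.

### 4.2 Existence of Invariant Kernels

The Gaussian kernel $e^{-\|x-x'\|^2}$ verifies (A) for every group of Euclidean isometries, including $T(d)$, $SO(d)$ and $SE(d)$. For the rotation-scale group $\mathbb R_{>0}\times SO(2)$ on $\mathbb R^2\setminus\{0\}$, one can use the Gaussian kernel in the coordinates $(\log\|x\|,\,x/\|x\|)\in\mathbb R^3$.

Some assumption is unavoidable. If $G$ contains the dilations of $\mathbb R^d$ and $\psi$ is continuous and invariant, then
$$\psi(x,x')=\lim_{s\downarrow0}\psi(sx,sx')=\psi(0,0).$$
Hence $\psi$ is not interpolating, and (II) fails for every $\Phi$. Yet (I) holds for the map that sends all data sets to one constant function. So the theorem is false for an unrestricted group.

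Condition (II) itself requires a continuous invariant interpolating kernel. On $\mathbb R^d$, Assumption (A) asks for nothing more.

**Proposition 2.** *Let $G$ act on $\mathbb R^d$ by homeomorphisms. If a continuous $G$-invariant interpolating kernel exists, then (A) holds.*

The proof is in Appendix B. Consequently, for $\mathcal X=\mathbb R^d$ and nonempty $\mathcal Z'$, conditions (I) and (II) are equivalent for all $\Phi$ exactly when (A) holds.

## 5 Discussion

Adding a constant to the kernel reduces the decomposition theorem to linear independence, Newton's identities and compactness. Dropping closedness also has a practical benefit. For $M\ge2$, the collection of all data sets with distinct inputs in $\mathbb R^d$ is not closed, so the original statement does not apply to it. Theorem 1 covers it with the two-channel encoder $\phi_2(y)=[1,y]^\top$. Appendix C shows that the same proof, with one inequality of Gordon et al., also handles the unshifted kernels used in earlier work.

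# Supplementary Material

## A. Proof of Theorem 1

**(II) implies (I).** The sum (1) is permutation-invariant. It is equivariant because $\psi_{gx}(u)=\psi(g^{-1}u,x)=(g\cdot\psi_x)(u)$. It is continuous because
$$\|\psi_x-\psi_{x'}\|^2=\psi(x,x)-2\psi(x,x')+\psi(x',x').$$
Hence $\rho\circ E$ has all three properties.

**(I) implies (II).** Put $\psi=1+k$, a continuous $G$-invariant kernel. If $\mathcal X$ is compact, let $\overline{\mathcal X}=\mathcal X$. Otherwise, let $\overline{\mathcal X}=\mathcal X\cup\{\infty\}$ be the one-point compactification, and let $\psi_\infty$ be the constant function $1$ on $\mathcal X$.

Formula (1) now defines $E$ on every $(\overline{\mathcal X}\times\mathbb R)^m$. For each fixed $u\in\mathcal X$, the map $Z\mapsto E(Z)(u)$ is continuous there, because $\psi_x(u)=1+k_u(x)\to1$ as $x\to\infty$.

**Lemma 1.** *The functions $\psi_x$, $x\in\overline{\mathcal X}$, are linearly independent. In particular, $\psi$ is interpolating.*

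*Proof.* If $\mathcal X$ is compact, it suffices to note that adding the all-ones matrix keeps a Gram matrix positive definite. Otherwise, suppose that a finite sum $\sum_x c_x\psi_x(u)$ vanishes for all $u\in\mathcal X$. Letting $u\to\infty$ gives $\sum_x c_x=0$, and hence $\sum_{x\ne\infty}c_xk_x=0$. So $c_x=0$ for $x\neq\infty$, and then $c_\infty=0$. ∎

**Lemma 2.** *Let $Z$ and $W$ be finite tuples of pairs in $\overline{\mathcal X}\times\mathbb R$. If $\operatorname{mult}(Z)\le K$ and $E(W)=E(Z)$, then $W$ is a permutation of $Z$.*

*Proof.* Fix $a\in\overline{\mathcal X}$ and compare the coefficients of $\psi_a$, using Lemma 1. The outputs attached to $a$ in $W$ and in $Z$ have the same power sums $p_0,\dots,p_K$. In particular, they have the same number $n=p_0\le K$ of terms. By Newton's identities, $je_j=\sum_{r=1}^j(-1)^{r-1}e_{j-r}\,p_r$, they have the same elementary symmetric polynomials $e_1,\dots,e_n$. They are therefore the roots, with multiplicity, of the same monic polynomial. ∎

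*The decoder.* Let $\mathcal H=E(\mathcal Z')$ and set $\rho(E(Z))=\Phi(Z)$. This is well defined by Lemma 2 and the permutation invariance of $\Phi$. Since $g\cdot E(Z)=E(g\cdot Z)$, the set $\mathcal H$ is $G$-invariant, and
$$\rho(g\cdot E(Z))=\Phi(g\cdot Z)=g\cdot\rho(E(Z)).$$

*Continuity.* Let $Z\in\mathcal Z'$, and let $(Z_\alpha)$ be a net in $\mathcal Z'$ with $E(Z_\alpha)\to E(Z)$ pointwise. It suffices to show that every such net has a subnet along which $\Phi(Z_\alpha)\to\Phi(Z)$.

For a tuple $V=(x_i,y_i)_i$, write $|V|=\max_i|y_i|$ and $tV=(x_i,ty_i)_i$. Put $t_\alpha=1/(1+|Z_\alpha|)$. The pairs $(t_\alpha,t_\alpha Z_\alpha)$ lie in the compact space
$$[0,1]\times\bigsqcup_{m=1}^M\big(\overline{\mathcal X}\times[-1,1]\big)^m .$$
Along a subnet they converge to some $(t,W)$, and $t+|W|=1$. For $0\le r\le K$ we have, pointwise,
$$E_r(W)=\lim_\alpha t_\alpha^r\,E_r(Z_\alpha)=t^rE_r(Z)=E_r(tZ).$$
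By Lemma 2, $W=\pi(tZ)$ for a permutation $\pi$. Then $1=t+t|Z|$, so $t>0$, and along the subnet
$$Z_\alpha=t_\alpha^{-1}(t_\alpha Z_\alpha)\longrightarrow t^{-1}W=\pi Z\in\mathcal Z'.$$
Thus $\Phi(Z_\alpha)\to\Phi(\pi Z)=\Phi(Z)$, and $\rho$ is continuous for pointwise convergence. Norm convergence in $\mathcal H_\psi$ implies pointwise convergence, so $\rho$ is also continuous for the Hilbert norm. ∎

## B. Proof of Proposition 2

We use the following theorem of van Dantzig and van der Waerden (1928); see also Manoussos (2010, Corollary 1.4).

> The isometry group $\Gamma$ of a connected, locally compact metric space is locally compact in the compact-open topology, and its action is continuous and proper. In particular, $\{g\in\Gamma: gS\cap B\ne\emptyset\}$ is compact whenever $S$ and $B$ are compact.

*An invariant metric.* Let $\kappa$ be the given kernel. Then $\delta(x,x')=\|\kappa_x-\kappa_{x'}\|$ is a continuous $G$-invariant metric. Following a classical construction of Mazurkiewicz, put
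$$D(x,x')=\inf\{\operatorname{diam}_\delta C:\ x,x'\in C\subseteq\mathbb R^d,\ C\text{ connected in the Euclidean topology}\}.$$
Segments show that $D$ is finite. It is symmetric and satisfies $D\ge\delta$. The triangle inequality follows by taking the union of two connected sets with a common point. So $D$ is a metric, and it is $G$-invariant because homeomorphisms preserve connectedness.

Segments also show that $D(x,x')\to0$ as $x'\to x$. Conversely, if $\|x'-x\|\ge\varepsilon$, then every connected set containing $x$ and $x'$ meets the sphere of radius $\varepsilon$ about $x$. Hence
$$D(x,x')\ge\min_{\|u-x\|=\varepsilon}\delta(x,u)>0.$$
So $D$ induces the Euclidean topology. The quoted theorem applies to the isometry group $\Gamma$ of $D$, through which $G$ acts.

*Averaging.* Let $\mu$ be a left Haar measure on $\Gamma$. Enumerate as $f_1,f_2,\dots$ the functions $\max(0,r-\|x-q\|)$ with $q\in\mathbb Q^d$ and $r\in\mathbb Q_{>0}$, and let $S_j$ be the support of $f_j$. Define
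$$k_j(x,x')=\int_\Gamma f_j(g^{-1}x)\,f_j(g^{-1}x')\,d\mu(g).$$
For $x$ in a compact set $B$, the integrand vanishes outside the compact set $L=\{g:gS_j\cap B\neq\emptyset\}$. Hence $k_j$ is finite and continuous, and $k_j(x,\cdot)$ vanishes outside the compact set $LS_j$. It is positive semidefinite by its form, and $\Gamma$-invariant by the left invariance of $\mu$.

The function $x\mapsto k_j(x,x)$ is invariant and vanishes outside $\Gamma S_j$, so it is bounded by its maximum $b_j$ on $S_j$. The Cauchy–Schwarz inequality gives $|k_j|\le b_j$. Therefore
$$k=\sum_{j\ge1}\frac{2^{-j}}{1+b_j}\,k_j$$
converges uniformly to a continuous invariant kernel, and each $k(\cdot,x)$ vanishes at infinity.

Finally, let $x_1,\dots,x_n$ be distinct and let $c\in\mathbb R^n$ be nonzero, say $c_1\ne0$. Choose $f_j$ positive at $x_1$ and zero at the other points. Then
$$\sum_{i,l}c_ic_l\,k_j(x_i,x_l)=\int_\Gamma\Big(\sum_i c_if_j(g^{-1}x_i)\Big)^2d\mu(g)>0,$$
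because the integrand is continuous and positive at the identity. Hence $k$ is interpolating. ∎

## C. The Unshifted Kernel

Theorem 1 does not need this section. We record that $\psi=k$ also works, for the Hilbert norm, under the additional conditions $k\ge0$ and $k(x,x)=\sigma^2>0$ of the earlier proofs. The inequality used here is that of Gordon et al. (2020, proof of Lemma 2).

Build $E$ from $k$. Lemma 2 remains valid for tuples with inputs in $\mathcal X$, since its proof uses only linear independence. Suppose that $E(Z_\alpha)\to E(Z)$ in norm. The convergence is then uniform, because $|f(u)|\le\sigma\|f\|$ for $f\in\mathcal H_k$. Every input $x$ of $Z_\alpha$ satisfies $E_0(Z_\alpha)(x)\ge\sigma^2$, so eventually all these inputs lie in the compact set
$$C=\{x\in\mathcal X:E_0(Z)(x)\ge\sigma^2/2\}.$$
The continuity argument of Appendix A now applies with $C$ in place of $\overline{\mathcal X}$.
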